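# How Many Forward Passes Replace a Ghost Gram Matrix? The Probe Complexity of Conic Batch Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Conic facility location keeps $k$ of $b$ training examples by maximizing the gradient energy captured by their rays. It is normally run on an exact Gram matrix obtained by backpropagation. A forward-only selector instead sees *probes*, each of which returns the directional derivatives of all $b$ losses along one direction. We determine how many probes a constant-factor approximation requires when $b/k$ exceeds a constant. The answer is $\Theta((b/k)\log k)$ for $k\ge\log^4 b$ and $\Theta(b/\log b)$ for fixed $k$. In the remaining range we determine it up to logarithmic factors. The lower bounds hold for every adaptive, computationally unbounded algorithm and every fixed approximation ratio. The upper bounds use Gaussian probes, combined for fixed $k$ with an estimator that cancels the sketching noise by a complex shift. For a single representative, clipping the cosine at zero nearly squares the cost: choosing a good *line* takes $\Theta(\sqrt b\log b)$ probes, whereas choosing a good *ray* takes $\Theta(b/\log b)$.

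## 1 Introduction

Gradient-based batch selectors need to know how the gradients in a batch relate to one another. Ghost inner products supply this information exactly, at the price of a backward pass over every candidate (Wang et al., 2024). Zeroth-order selectors estimate it from loss values at perturbed parameters (Nguyen et al., 2025).

Tang et al. (2026) recently introduced PRISM, which greedily maximizes a *conic* facility-location objective and so captures a $1-1/e$ fraction of the optimum. Their ZeroOrder baseline applies the same rule to a zeroth-order sketch and performs worse. This comparison raises a question. Was the sketch merely too small, or is the conic objective inherently hard to see from forward passes? More precisely, **how many probes does it take to keep a constant approximation ratio?**

Dimension reduction suggests that very few should do. Indeed, $O(\log b)$ Gaussian probes approximately preserve the conic *cost*, the energy left uncaptured. But the ratio guarantee concerns the energy captured, which can be as little as a $k/b$ fraction of the total when gradients are nearly orthogonal. Bounding each sketched inner product separately gives $O((b/k)\log b)$ probes. We know of no better earlier bound, and of no earlier lower bound for this problem.

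This paper makes three contributions.

- **Optimal probe selectors.** Greedy selection on a Gaussian sketch needs only $O((b/k)\log 2k)$ probes. For fixed $k$, a debiased estimator needs only $O(b/\log b)$ (§4, Propositions 1 and 2).
- **Matching lower bounds.** No adaptive algorithm improves on the first rate when $k\ge\log^4b$, or on the second when $k$ is fixed, even to capture one percent of the optimum (Theorem 1).
- **The price of the positive part.** Without clipping, the complexity at $k=1$ falls to $\Theta(\sqrt b\log b)$ (Theorem 2).

## 2 Related Work

**Gradient coresets and zeroth-order selection.** CRAIG (Mirzasoleiman et al., 2020) selects medoids of the gradients. CoLM (Nguyen et al., 2025) does so within each batch, using simultaneous-perturbation gradient estimates. PRISM replaces distances by conic similarities. These works do not determine how the approximation ratio depends on the number of perturbations.

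**Dimension reduction for clustering.** Random projection to $O(\log k)$ dimensions preserves $k$-means costs (Makarychev et al., 2019). With centers restricted to data points, it can need $\Omega(\log b)$ dimensions (Charikar and Waingarten, 2022), and Jiang et al. (2025) give sharp bounds in terms of doubling dimension. Gao et al. (2025) treat distance-maximization problems. These thresholds are at most logarithmic in the number of points, whereas ours can be nearly linear. Sood and Hastie (2023) study column subset selection from samples under a factor model. We assume nothing about the gradients.

**Estimation of functionals.** We use the polynomial-approximation and moment-matching approach of Lepski et al. (1999) and Cai and Low (2011). The closest lower bounds concern testing whether a Gaussian mean is nonpositive (Juditsky and Nemirovski, 2002; Blanchard et al., 2018). The latter bound carries a $\log^3$ loss in squared separation. We reach a single logarithm because our decoys may have slightly positive coordinates.

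Our construction for many representatives draws on approximate inclusion–exclusion (Linial and Nisan, 1990), support-size lower bounds (Wu and Yang, 2019) and sparse mixtures (Ingster, 1997). The complex shift is due to Stefanski (1989). Square-root rates for quadratic functionals appear in Kong and Valiant (2018). In our setting the noise has an arbitrary unknown covariance, and the lower bounds must exclude every good subset of the batch.

## 3 Preliminaries and Problem Formulation

**Conic facility location.** Let $g_1,\dots,g_b\in\mathbb R^p$ have Gram matrix $K$ and energy $E=\operatorname{tr}K$. A known preconditioner $M$ is absorbed by replacing $g_i$ with $M^{1/2}g_i$. Write $t_+=\max(t,0)$ and $t_-=(-t)_+$. Following Tang et al. (2026), without their numerical stabilizer, set

$$
s_{ij}=\frac{(K_{ij})_+^2}{K_{jj}},\qquad F(S)=\sum_{i=1}^b\max_{j\in S}s_{ij},\qquad F^\star=\max_{|S|=k}F(S),
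$$

with $s_{ij}=0$ if $g_j=0$. The function $F$ is monotone submodular. Throughout, $n=b/k$, and logarithms are natural.

**Probes.** A probe is a vector $v\in\mathbb R^p$, and its answer is $(\langle g_i,v\rangle)_{i\le b}$. Let $m^\star(b,k,\alpha)$ be the least $m$ with the following property. For every $p$, some randomized algorithm makes $m$ adaptive probes and, on every input, returns a $k$-set with $F(S)\ge\alpha F^\star$ with probability at least $2/3$.

For linear losses $\ell_i(w)=\langle g_i,w\rangle$, evaluating the batch at any parameter vector is exactly one probe. Our lower bounds therefore apply to every selector that uses only per-example loss values.

**Why preserving the cost is not enough.** The conic cost is

$$
E-F(S)=\sum_i\ \min_{j\in S,\ t\ge0}\|g_i-tg_j\|^2 .
$$

A Gaussian sketch of dimension $O(\varepsilon^{-2}\log b)$ embeds all the planes $\operatorname{span}(g_i,g_j)$ with distortion $1\pm\varepsilon$, so it preserves every such cost. The resulting error in $F$ can be of order $\varepsilon E$, while $F^\star$ can be as small as $E/n$.

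## 4 Method: Selecting from Probes

Both selectors probe the rows of an $m\times p$ standard Gaussian matrix $\Pi$. They obtain the *sketches* $y_i=\Pi g_i\in\mathbb R^m$.

### 4.1 Greedy Selection on the Sketch

Let $\widehat F$ be the conic objective of the vectors $y_i/\sqrt m$. It is monotone submodular, so it can be maximized greedily. Heuristically, each example gains spurious energy of about $\|g_i\|^2\log(2k)/m$ from its best chance alignment with $k$ representatives. The analysis shows that choosing those representatives from the same sketch costs nothing further.

### 4.2 Cancelling the Noise by a Complex Shift

For fixed $k$, most of the spurious energy can be removed. Put

$$
q=8(k+1),\qquad \Omega^2=\frac{\log b}{8kq},\qquad \kappa_\Omega(t)=\prod_{l=1}^k\Omega\,\kappa(\Omega t_l),
$$

where $\kappa$ is the probability density proportional to $(\sin(t/4)/t)^4$.

**Algorithm 1 (debiased conic selection).**

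1. Use $O(\log b)$ separate probes to estimate all norms within a factor $1\pm\frac13$. Rescale so that $\max_i\|g_i\|\in[\frac12,1]$.
2. For each $k$-set $S$, choose $Q,Q'\in\mathbb R^{m\times k}$ as functions of $(y_j)_{j\in S}$. The matrix $[Q\ Q']$ must have orthonormal columns, and the range of $Q$ must contain these $y_j$.
3. Omitting any $y_j=0$, define for $z\in\mathbb R^k$ and $w\in\mathbb C^k$
$$
f(z)=\max_{j\in S}\Big\langle z,\frac{Q^\top y_j}{\|y_j\|}\Big\rangle_+^2,\qquad \tilde f(w)=\int_{\mathbb R^k} f(t)\,\kappa_\Omega(w-t)\,dt .
$$
4. Return the set that maximizes
$$
\widetilde F(S)=\frac1m\sum_{i=1}^b\operatorname{Re}\tilde f\big(Q^\top y_i+\mathrm i\,Q'^\top y_i\big).
$$

The imaginary part is an independent copy of the noise in the real part. Because $\tilde f$ is entire, the two cancel exactly in expectation. The algorithm never has to estimate the noise covariance.

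## 5 Theoretical Analysis

The upper bounds come first. All proofs are in Appendices A–C.

**Proposition 1 (Gaussian sketch).** *There is an absolute constant $C$ such that the following holds for all $1\le k\le b$ and $\varepsilon\in(0,1)$. If $m\ge C\varepsilon^{-2}n\log(2k)$, then with probability at least $0.9$,*

$$
|\widehat F(S)-F(S)|\le\varepsilon F^\star\qquad\text{for all }|S|\le k .
$$

Maximizing $\widehat F$ thus gives ratio $1-2\varepsilon$. By the theorem of Nemhauser et al. (1978), greedy maximization gives ratio $1-1/e-2\varepsilon$.

**Proposition 2 (Debiased sketch).** *Fix $k$ and $\varepsilon\in(0,1)$. There is $C_1=C_1(k,\varepsilon)$ such that, for all large $b$, Algorithm 1 with $m=\lceil C_1b/\log b\rceil$ satisfies $|\widetilde F(S)-F(S)|\le\varepsilon F^\star$ for all $k$-sets $S$ with probability at least $0.9$.*

**Theorem 1 (Lower bounds).** *For every $\alpha\in(0,1)$ there are $c,n_0>0$ such that, whenever $n=b/k\ge n_0$:*

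1. *$m^\star(b,k,\alpha)\ge c\,n/\log n$;*
2. *if $k\ge\log^4b$, then $m^\star(b,k,\alpha)\ge c\,n\log k$.*

Some condition on $n$ is natural, since a uniformly random subset has expected value at least $F^\star/n$ and uses no probes.

**Corollary 1 (Probe complexity).** *For fixed $\alpha\in(0,1)$ and $b/k\ge n_0(\alpha)$,*

$$
m^\star(b,k,\alpha)=
\begin{cases}
\Theta_\alpha\big((b/k)\log k\big), & k\ge\log^4b,\\[2pt]
\Theta_{\alpha,k}\big(b/\log b\big), & k\text{ fixed},\ b\to\infty .
\end{cases}
$$

*For every $k$, it lies between $\Omega_\alpha(n/\log n)$ and $O_\alpha(n\log 2k)$.*

**Significance of Corollary 1.** At any fixed selection ratio $k/b$, Proposition 1 shows that $O(\log b)$ forward passes retain PRISM's guarantee up to $\varepsilon$. Under aggressive selection, the number of passes must grow almost linearly in the compression factor $b/k$. Accepting a worse constant ratio does not change the order.

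To isolate the role of clipping, let $m^\star_{\rm line}(b,\alpha)$ be the probe complexity at $k=1$ when the similarity is $K_{ij}^2/K_{jj}$.

**Theorem 2 (Lines).** *For fixed $\alpha\in(0,1)$ and $b\to\infty$, $m^\star_{\rm line}(b,\alpha)=\Theta_\alpha(\sqrt b\log b)$.*

For lines, the noise contributes a bias that can simply be subtracted. For rays, the selector must also tell whether many weak correlations are positive or negative, and this takes nearly quadratically more probes.

## 6 Conclusion

Forward-only conic selection needs about $b/k$ probes, and we have identified the exact logarithmic factor both for fixed $k$ and for $k\ge\log^4b$. In the second regime, the plain Gaussian sketch is optimal among all adaptive methods. In the first, debiasing attains the optimum.

## Limitations

For unbounded $k<\log^4b$, our bounds differ by a factor $O(\log b\log\log b)$, and we have not closed this gap. The constants are large, so the lower bounds say nothing numerical about batches of size $16$. The upper bounds assume exact directional derivatives, and Algorithm 1 enumerates all $k$-sets. The lower bounds concern the approximation ratio for $F$, on batches where $F^\star$ is a small fraction of $E$. They do not concern downstream accuracy or selectors that inspect activations. We report no experiments.

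## Appendix A: Proofs of the Upper Bounds

We use three standard facts (Pisier, 1986; Davidson and Szarek, 2001). Let $W$ be a standard Gaussian vector.

- **(G1)** If $\phi$ is $\ell$-Lipschitz, then $\Pr[\phi(W)\ge\mathbb E\phi(W)+t]\le e^{-t^2/(2\ell^2)}$.
- **(G2)** If $\phi$ is continuously differentiable and $q\ge2$, then $\|\phi(W)-\mathbb E\phi(W)\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla\phi(W)\|\,\big\|_{L^q}$.
- **(G3)** An $m\times d$ standard Gaussian matrix with $d\le m$ has expected operator norm at most $\sqrt m+\sqrt d$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt d+t$ of $\sqrt m$.

The following lemma controls correlations in the sketching noise by the conic optimum itself.

**Lemma 1.** *$E\le nF^\star$, and $\Lambda:=\|K\|_{\rm op}\le2\sqrt n\,F^\star$.*

*Proof.* The $k$ longest gradients capture at least their own energy, which is at least $E/n$. Let $K_+$ be the entrywise positive part of $K$. Then

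$$
\|K_+\|_{\rm F}^2=\sum_jK_{jj}F(\{j\})\le EF^\star\le n(F^\star)^2 .
$$

Write a unit vector as $v=v_+-v_-$. Since $K\succeq0$ and $v_\pm\ge0$ entrywise,

$$
v^\top Kv\le2v_+^\top Kv_++2v_-^\top Kv_-\le2v_+^\top K_+v_++2v_-^\top K_+v_-\le2\|K_+\|_{\rm F}.\qquad\square
$$

Below, representatives with $g_j=0$ are ignored. We write $\sigma_i=\|g_i\|$ and $\beta_{ij}=K_{ij}/\sigma_j$. Decomposing $g_i$ along $g_j$ gives

$$
\frac{\langle y_i,y_j\rangle}{\|y_j\|}=R_j\beta_{ij}+\xi_{ij},\qquad R_j=\frac{\|y_j\|}{\sigma_j}. \tag{1}
$$

Here $R_j^2\sim\chi_m^2$. The vector $\xi_{\cdot j}$ is independent of $y_j$ and is centered Gaussian with covariance $K-\beta_{\cdot j}\beta_{\cdot j}^\top\preceq K$.

### A.1 Proof of Proposition 1

Since $\log(2b)\le Cn\log(2k)$, (G3) gives $|R_j/\sqrt m-1|\le\varepsilon/6$ for all $j$ with probability at least $0.95$. On this event, (1) and the triangle inequality in $\mathbb R^b$ give

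$$
\Big|\sqrt{\widehat F(S)}-\sqrt{F(S)}\Big|\le\frac\varepsilon6\sqrt{F^\star}+\sqrt{\frac{\mathcal N(S)}m},\qquad \mathcal N(S)=\sum_i\max_{j\in S}\xi_{ij}^2 .
$$

We claim that, with probability at least $0.95$, $\mathcal N(S)\le Cn\log(2k)F^\star$ for all $|S|\le k$. The right side above is then at most $\varepsilon\sqrt{F^\star}/3$, which proves the proposition.

*Case $k\ge b^{1/4}$.* A union bound gives $\xi_{ij}^2\le C\sigma_i^2\log(2b)$ for all $i,j$. Hence $\mathcal N(S)\le CE\log(2k)$, and Lemma 1 applies.

*Case $k<b^{1/4}$.* Set $u^2=2\log(2k)$ and

$$
W_j^2=\sum_i(|\xi_{ij}|-u\sigma_i)_+^2 .
$$

A standard normal $Z$ satisfies $\mathbb E(|Z|-u)_+^2\le e^{-u^2/2}$, so $\mathbb EW_j^2\le E/(2k)$. Moreover, $W_j$ is a $\sqrt\Lambda$-Lipschitz function of a standard Gaussian vector. By (G1), with probability at least $0.95$,

$$
W_j^2\le E/k+C\Lambda\log(2b)\qquad\text{for all }j .
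$$

Consequently,

$$
\mathcal N(S)\le2u^2E+2\sum_{j\in S}W_j^2\le CE\log(2k)+Ck\Lambda\log(2b).
$$

In this case $k\log(2b)\le C\sqrt n$, so Lemma 1 proves the claim. $\square$

### A.2 Proof of Proposition 2

Constants in this proof may depend on $k$, and $b$ is large in terms of $k$ and $\varepsilon$. In particular, $\Omega\ge1$ and $2k\le m\le b$. We take $C_1\ge1$. Step 1 of the algorithm succeeds with probability at least $0.99$, and then $\sigma_i\le1$ and $F^\star\ge1/4$.

Fix $S$, let $P$ be the projection onto $\operatorname{span}(g_j:j\in S)$, and condition on $\Pi P$. This fixes $Q$, $Q'$ and $f$. We have

$$
Q^\top y_i=\zeta_i+\xi_i,\qquad Q'^\top y_i=\xi_i',\qquad\text{where }\zeta_i=Q^\top\Pi Pg_i .
$$

Each of the $2k$ coordinates of $(\xi_i,\xi'_i)$, viewed as a vector indexed by $i$, is an independent centered Gaussian with covariance $(\langle g_i,(I-P)g_l\rangle)_{il}\preceq K$.

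**The signal.** By (G3), with probability $1-O(b^{-k-1})$, the map $\Pi/\sqrt m$ distorts norms on the range of $P$ by at most $\eta=C\sqrt{\log b/m}$. On this event, for $j\in S$,

$$
\left|\frac{\langle\zeta_i,Q^\top y_j\rangle}{\sqrt m\,\|y_j\|}-\beta_{ij}\right|\le C\eta\|Pg_i\| .
$$

Also $\sum_i\|Pg_i\|^2\le k\Lambda\le2k\sqrt bF^\star$. Therefore

$$
\Big|\Big(\frac1m\sum_if(\zeta_i)\Big)^{1/2}-\sqrt{F(S)}\Big|\le Cb^{-1/4}\log b\,\sqrt{F^\star}. \tag{2}
$$

**The bias.** The kernel $\kappa$ is entire and satisfies $|\kappa(t+\mathrm is)|\le Ce^{|s|}(1+|t|)^{-4}$. The function $\sqrt f$ is $1$-Lipschitz. It follows that $\tilde f$ is entire and that

$$
\tilde f(z+\mathrm is)=\int f(z-t)\,\kappa_\Omega(t+\mathrm is)\,dt .
$$

Using $\|\nabla f\|\le2\sqrt f$ almost everywhere, we obtain

$$
|\tilde f(z+\mathrm is)|\le Ce^{\Omega\|s\|_1}(1+f(z)),\qquad 
\|\nabla\tilde f(z+\mathrm is)\|\le Ce^{\Omega\|s\|_1}\big(1+\sqrt{f(z)}\big). \tag{3}
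$$

The law of $\xi_i+\mathrm i\xi_i'$ is invariant under multiplication by $e^{\mathrm i\theta}$. Averaging over $\theta$ and applying the mean value property gives

$$
\mathbb E\,\tilde f(\zeta_i+\xi_i+\mathrm i\xi_i')=\tilde f(\zeta_i),
$$

where (3) ensures integrability. For real $z$, Minkowski's inequality gives

$$
\Big|\sqrt{\tilde f(z)}-\sqrt{f(z)}\Big|\le\Big(\int\|t\|^2\kappa_\Omega(t)\,dt\Big)^{1/2}\le C/\Omega .
$$

Replacing $f$ by $\tilde f$ in (2) therefore adds an error of at most $C\sqrt{b/(m\Omega^2)}$. This is at most $\varepsilon\sqrt{F^\star}/10$ once $C_1$ is large. Hence the conditional mean satisfies $|\mathbb E\widetilde F(S)-F(S)|\le\varepsilon F^\star/2$.

**The fluctuation.** Regard $T=m\widetilde F(S)$ as a function of standard Gaussians. Its squared gradient norm is at most

$$
\Lambda\sum_i\|\nabla\tilde f(\zeta_i+\xi_i+\mathrm i\xi'_i)\|^2 .
$$

The coordinates of $\xi_i$ and $\xi_i'$ are independent with variance at most $1$. In particular,

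$$
\big\|e^{\Omega\|\xi_i'\|_1}\big\|_{L^q}^2\le Ce^{kq\Omega^2}=Cb^{1/8}.
$$

Apply (G2), the triangle inequality in $L^{q/2}$ and (3), and then (2) and Lemma 1. This gives

$$
\|T-\mathbb ET\|_{L^q}^2\le C\Lambda b^{1/8}\sum_i\big(1+f(\zeta_i)\big)\le Cb^{13/8}(F^\star)^2 .
$$

Since $m\ge b/\log b$, we get $\|\widetilde F(S)-\mathbb E\widetilde F(S)\|_{L^q}\le b^{-1/8}F^\star$ for large $b$. By Markov's inequality, a deviation larger than $\varepsilon F^\star/2$ has probability at most $(2/\varepsilon)^qb^{-k-1}$. A union bound over at most $b^k$ sets completes the proof. $\square$

## Appendix B: Proof of Theorem 1

We first remove adaptivity. We then reduce selection to a testing problem and construct hard tests in three regimes.

### B.1 Adaptive Probes Give Only a Gaussian Sketch

**Lemma 2.** *Let $\bar g_1,\dots,\bar g_b\in\mathbb R^{p_0}$ be random, bounded, and of norm at least $1$. Put $g_i=\Gamma\bar g_i$, where $\Gamma$ is an independent $p\times p_0$ matrix with i.i.d. $N(0,1/p)$ entries and $p\ge m$. The output of any $m$-probe algorithm on $g$ is a randomized function of an $m$-dimensional Gaussian sketch of $\bar g$. As $p\to\infty$, the objective values for $g$ converge in probability to those for $\bar g$, uniformly over subsets.*

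*Proof.* By Gram–Schmidt, we may assume the probes $v_1,\dots,v_m$ are orthonormal. Condition on $\bar g$, on the algorithm's randomness, and on $\Gamma^\top v_1,\dots,\Gamma^\top v_{t-1}$. Then $v_t$ is determined, and $\sqrt p\,\Gamma^\top v_t$ is a fresh standard Gaussian vector. The answers are $\langle\bar g_i,\Gamma^\top v_t\rangle$, which proves the first claim. The second follows from $\Gamma^\top\Gamma\to I$ and uniform continuity. $\square$

### B.2 From Indistinguishable Mixtures to Hard Batches

Set $h=\lceil(800/\alpha)^2\rceil$. From now on, $n$ is large in terms of $h$. For an integer $1\le d\le k$, put

$$
r=\lfloor k/d\rfloor,\qquad\rho=\frac1{10r},\qquad\gamma_x=N(0,x^{-2}I_d).
$$

For $0\le u\le d$, let $\mu_u$ be the law on $\{0,1\}^d$ with independent Bernoulli$(u/d)$ coordinates. Given nonnegative measures $\nu_0,\nu_1$ on $\mathbb R^d$, each of mass at most $9$, define probability measures

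$$
\pi_0=\rho\nu_0+(1-\rho|\nu_0|)\delta_0,\qquad
\pi_1=\rho\mu_1+\rho\nu_1+(1-\rho-\rho|\nu_1|)\delta_0 .
$$

Call $(\nu_0,\nu_1)$ an **$x$-disguise** if the following hold.

- **(D1)** $\int\max_j(t_j)_+^2\,d(\nu_0+\nu_1)\le h^{-2}$.
- **(D2)** Both measures are supported on $\|t\|_\infty\le n^{1/8}$, and $\int\|t\|_1^2\,d(\nu_0+\nu_1)\le\sqrt n$.
- **(D3)** $\mathrm{TV}\big((\pi_0*\gamma_x)^{\otimes b},(\pi_1*\gamma_x)^{\otimes b}\big)\le1/(2h)$.

In words, the measures $\nu_0,\nu_1$ hide the component $\mu_1$ while adding almost no positive energy.

**Lemma 3.** *Let $m=\lfloor nx^2/(16h^4)\rfloor$. If an $x$-disguise exists in a dimension $d\le m$, then $m^\star(b,k,\alpha)>m$.*

*Proof.* **The batch.** Take $H=hrd\le hk$ orthonormal *hubs* $\bar g_j=e_j$. Arrange them in $r$ groups, each consisting of $h$ blocks of $d$ hubs. In each group, independently, choose one block uniformly at random and call it *good*. Let $\mathcal G$ be the set of hubs in good blocks, so that $|\mathcal G|=rd\in[k/2,k]$.

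The other $N=b-H\ge b/2$ examples are *leaves*

$$
\bar g_l=e_l+\sum_{j\le H}\theta_{lj}e_j,\qquad H<l\le b .
$$

Set $a=h/\sqrt n$. Independently for each leaf and block, the restriction of $\theta_l$ to the block is $at$. Here $t\sim\pi_1$ if the block is good, and $t\sim\pi_0$ otherwise.

For $j\in\mathcal G$, let $L_j$ be the set of leaves whose draw in the block of $j$ came from the component $\mu_1$ and has $t_j=1$. We evaluate $F$ on $\bar g$ until the last step. By Lemma 2, the output $S$ is a randomized function of a Gaussian sketch of $\bar g$.

**The optimum is large.** Each leaf independently belongs to $\bigcup_{j\in\mathcal G}L_j$ with probability at least

$$
1-\big(1-\rho(1-1/e)\big)^r>0.06 .
$$

So with probability at least $0.99$, this union has at least $b/40$ elements. In that case

$$
F^\star\ge F(\mathcal G)\ge a^2b/40=h^2k/40. \tag{4}
$$

**Few good hubs are selected.** Fix a group. Compare the law of the sketch when a specified block is good with its law when no block of that group is good. Reveal the sketches of all hubs and all entries of $\theta$ outside the block. These have the same law under both hypotheses. After subtracting their contribution, the remaining data are $N$ independent vectors

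$$
aXt+N(0,I_m),
$$

with $t\sim\pi_1$ or $t\sim\pi_0$. Here $X\in\mathbb R^{m\times d}$ is the revealed sketch of the block.

We have $x/a\ge4h\sqrt m$. By (G3) and Markov's inequality, $a\|X\|_{\rm op}\le x$ except with probability $1/(2h)$. On that event, each remaining vector can be generated from a sample $w\sim N(t,x^{-2}I_d)$ as

$$
aXw+N(0,I_m-a^2x^{-2}XX^\top).
$$

By (D3), the two laws are within $1/h$ in total variation. So the laws for any two choices of good block in the group are within $2/h$. For every hub $j$, this gives

$$
\Pr[j\in S\mid j\in\mathcal G]\le\Pr[j\in S]+2/h .
$$

Multiply by $\Pr[j\in\mathcal G]=1/h$ and sum over the at most $hk$ hubs:

$$
\mathbb E|S\cap\mathcal G|\le3k/h. \tag{5}
$$

**The selected value is small.** Put $w_l=an^{1/8}\|\theta_l\|_1$. By (D2), $|\langle\theta_i,\theta_l\rangle|\le w_l$ for all leaves $i,l$. In particular, $\|\bar g_l\|^2\le2+w_l^2$.

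The hubs have total energy at most $hk$. Selected leaves capture at most $2k+\sum_lw_l^2$ from themselves and at most $\sum_lw_l^2$ from other leaves. Therefore

$$
F(S)\le(h+2)k+2\sum_lw_l^2+J+a^2\sum_{j\in S\cap\mathcal G}|L_j|, \tag{6}
$$

where $J$ is the sum of $a^2\max_j(t_j)_+^2$ over all draws from the components $\nu_0,\nu_1$. We bound the last three terms in expectation.

First, condition on $\mathcal G$. The $hr$ draws of a leaf are independent. Each is nonzero with probability at most $10\rho$ and satisfies $\mathbb E\|t\|_1^2\le\rho(2+\sqrt n)$. By Cauchy–Schwarz, $(\mathbb E\|t\|_1)^2\le10\rho^2(2+\sqrt n)$. Hence

$$
\mathbb E\|\theta_l\|_1^2\le a^2(2+\sqrt n)(hr\rho+10h^2r^2\rho^2)\le a^2h^2\sqrt n,
$$

and so $\mathbb E\sum_lw_l^2\le h^6kn^{-1/4}\le k$.

Second, (D1) gives $\mathbb EJ\le b\cdot hr\cdot\rho a^2h^{-2}=hk/10$.

Third, given $\mathcal G$, each $|L_j|$ is binomial with mean $N\rho/d\le n/5$. Thus $\mathbb E\sum_{j\in\mathcal G}|L_j|^2\le kn^2/20$. By Cauchy–Schwarz and (5), the last term of (6) has mean at most

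$$
a^2\sqrt{\frac{3k}h\cdot\frac{kn^2}{20}}\le0.4\,h^{3/2}k .
$$

Together these give $\mathbb EF(S)\le h^{3/2}k$. With probability at least $0.9$, therefore,

$$
F(S)\le10h^{3/2}k\le\frac\alpha2\cdot\frac{h^2k}{40}.
$$

Combine this with (4), and take $p$ large in Lemma 2. The algorithm then fails to reach ratio $\alpha$ with probability at least $0.88$ on the random input $g$. Hence it does so on some fixed input. $\square$

### B.3 Hiding the Sign: Every $k$

Take $d=1$, so that $\mu_1=\delta_1$ and $\rho=1/(10k)$. Constants in this subsection may depend on $h$. Let

$$
\Delta=\delta_1-3\delta_0+3\delta_{-1}-\delta_{-2}.
$$

Choose a real even Schwartz function $\psi$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. For $0<\omega\le1$, set $\psi_\omega(t)=\omega\psi(\omega t)$ and $\varphi=\Delta*\psi_\omega$. Since $\Delta$ is a third difference,

$$
\varphi(t)=-\int_{[0,1]^3}\psi_\omega'''(t-1+u_1+u_2+u_3)\,du .
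$$

Hence $\int(1+t^2)|\varphi|\le C_\psi\,\omega$. Fix $\omega$ so that this is at most $h^{-2}$. With $I=[-n^{1/8},n^{1/8}]$, define

$$
\nu_0=3\delta_0+\delta_{-2}+\varphi_+\mathbf 1_I\,dt,\qquad \nu_1=3\delta_{-1}+\varphi_-\mathbf 1_I\,dt .
$$

Conditions (D1) and (D2) hold. The signed measure $\Delta-\varphi\,dt$ has mass zero, and $\varphi$ is Schwartz. So $(\pi_1-\pi_0)/\rho$ differs from $\Delta-\varphi\,dt$ by a measure of norm $O(n^{-2})$.

Set $x^2=\omega^2/(6\log n)$, and let $\phi$ be the density of $(\Delta-\varphi\,dt)*\gamma_x$. Its Fourier transform vanishes on $[-\omega,\omega]$ and is bounded by $8e^{-s^2/(2x^2)}$ at frequency $s$. Fourier inversion gives $\|\phi\|_\infty=O(n^{-3})$. Also $\int t^2|\phi|=O(1+x^{-2})=O(\log n)$. Splitting the integral at $|t|=n$ yields

$$
\|\phi\|_1=O(n^{-2}\log n).
$$

The distance in (D3) is thus at most $b\rho\cdot O(n^{-2}\log n)=O(n^{-1}\log n)$. Lemma 3 gives $m^\star\ge cn/\log n$, which is part 1 of the theorem.

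### B.4 Hiding the Overlaps: $\log^4b\le k\le n^2$

Here a few leaves attached to many hubs disguise many leaves attached to few hubs. Take $d=\min(k,\lfloor n\rfloor)$ and $x^2=\frac18\log d$. Since $b\le n^3$, for large $n$ we have $d\ge\log^4b$ and $\log d\ge\frac13\log k$. The number $m$ in Lemma 3 is then at least $n\ge d$.

Let $L=\lceil\log b\rceil$ and $D=4h^2$. Put $u_j=Dj^2$ for $0\le j\le L$, so that $u_L\le d$. Let $c_j$ be the Lagrange weights for evaluation at $1$ from these nodes:

$$
\sum_{j=0}^Lc_ju_j^{\,l}=1\qquad(0\le l\le L).
$$

For $j\ge1$, the product formula for these weights gives

$$
|c_j|\le\frac1{Dj^2}\prod_{\substack{1\le i\le L\\ i\ne j}}\frac{i^2}{|i^2-j^2|}
=\frac1{Dj^2}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le\frac2{Dj^2}.
$$

Hence $\sum_{j\ge1}|c_j|\le h^{-2}$. Define

$$
\nu_0=\sum_{j\ge1}(c_j)_+\,\mu_{u_j},\qquad\nu_1=\sum_{j\ge1}(c_j)_-\,\mu_{u_j}.
$$

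Condition (D1) holds because these measures live on $\{0,1\}^d$. Condition (D2) holds because $\int\|t\|_1^2\,d\mu_{u_j}\le2u_L^2=O(\log^4n)$. Since $\mu_0=\delta_0$,

$$
\pi_1-\pi_0=\rho\,\Xi,\qquad \Xi=\mu_1-\sum_{j=0}^Lc_j\mu_{u_j}.
$$

Let $\mathcal L_u$ be the density of $\mu_u*\gamma_x$ with respect to $\gamma_x$. For independent $t\sim\mu_u$ and $t'\sim\mu_{u'}$,

$$
\int\mathcal L_u\mathcal L_{u'}\,d\gamma_x=\mathbb E\,e^{x^2\langle t,t'\rangle}=\Big(1+\frac{uu'(e^{x^2}-1)}{d^2}\Big)^d .
$$

Put $M_l=1-\sum_jc_ju_j^{\,l}$. Then $M_l=0$ for $l\le L$, and $|M_l|\le2u_L^{\,l}$ otherwise. Cauchy–Schwarz, the binomial theorem and the bound $l!\ge(L/e)^l$ for $l>L$ give

$$
\|\Xi*\gamma_x\|_1^2\le\sum_{l>L}\binom dl\Big(\frac{e^{x^2}-1}{d^2}\Big)^lM_l^2
\le4\sum_{l>L}\big(eD^2L^3d^{-7/8}\big)^l .
$$

Because $L^3\le8d^{3/4}$, the ratio of this series is at most $e^{-4}$ for large $n$. The right side is therefore at most $b^{-4}$, and the distance in (D3) is at most $1/b$. Lemma 3 gives $m^\star\ge cn\log k$.

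### B.5 Sparse Signals: $k>n^2$

Take $d=1$, $\nu_0=\nu_1=0$ and $x^2=\frac14\log k$. Conditions (D1) and (D2) are trivial, and

$$
b\,\chi^2(\pi_1*\gamma_x\,\|\,\pi_0*\gamma_x)=b\rho^2(e^{x^2}-1)\le nk^{-3/4}\le k^{-1/4}.
$$

Kullback–Leibler divergence is at most $\chi^2$ and is additive over products, so Pinsker's inequality gives (D3). Lemma 3 again yields $m^\star\ge cn\log k$. This completes the proof of Theorem 1. $\square$

Corollary 1 follows from Theorem 1 and from Propositions 1 and 2 with $\varepsilon=(1-\alpha)/2$.

## Appendix C: Proof of Theorem 2

Write $G_j=\sum_iK_{ij}^2/K_{jj}=\|\beta_{\cdot j}\|^2$ and $G^\star=\max_jG_j$. Since $G_j\ge K_{jj}$,

$$
\|K\|_{\rm op}^2\le\|K\|_{\rm F}^2=\sum_jK_{jj}G_j\le b(G^\star)^2 .
$$

**Upper bound.** Take a Gaussian sketch of dimension $m_0\ge2$. For each $j$ with $y_j\ne0$, choose a unit vector $v_j\perp y_j$ as a function of $y_j$, and put

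$$
U_j=\frac1{m_0}\sum_i\left(\frac{\langle y_i,y_j\rangle^2}{\|y_j\|^2}-\langle y_i,v_j\rangle^2\right).
$$

By (1),

$$
m_0U_j=\|R_j\beta_{\cdot j}+\xi\|^2-\|\xi'\|^2,
$$

where $\xi$ and $\xi'$ are independent $N(0,\Sigma)$ vectors, independent of $R_j$, and $0\preceq\Sigma\preceq K$. Thus $\mathbb EU_j=G_j$, and

$$
\operatorname{Var}U_j=\frac{2G_j^2}{m_0}+\frac{4\beta_{\cdot j}^\top\Sigma\beta_{\cdot j}}{m_0}+\frac{4\|\Sigma\|_{\rm F}^2}{m_0^2}
\le(G^\star)^2\left(\frac{6\sqrt b}{m_0}+\frac{4b}{m_0^2}\right).
$$

With $m_0=\lceil C\varepsilon^{-2}\sqrt b\rceil$, Chebyshev's inequality gives $|U_j-G_j|\le\varepsilon G^\star$ with probability at least $3/4$. Taking medians over $O(\log b)$ independent sketches achieves this accuracy for all $j$ simultaneously with probability at least $0.9$. Choose $\varepsilon=(1-\alpha)/2$ and return the index with the largest median.

**Lower bound.** Let $e_0,\dots,e_b$ be orthonormal. Put $A=50/\alpha$ and $a^2=A/\sqrt b$, with $b$ large enough that $a\le1$. Draw $j^\star$ uniformly from the indices above $b/2$, and set

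$$
\bar g_i=
\begin{cases}
e_i+b^{-1/4}e_0,& i\le b/2,\\
e_i+ae_0,& i=j^\star,\\
e_i,&\text{otherwise}.
\end{cases}
$$

Then $G_{j^\star}\ge\lfloor b/2\rfloor a^2b^{-1/2}/2\ge10/\alpha$, while every other index has $G_i\le4$. By Lemma 2, an $\alpha$-approximation for all $p$ would identify $j^\star$ from an $m$-dimensional Gaussian sketch with probability at least $0.6$.

Reveal the sketch $z$ of $e_0$. Given $z$, the laws for two values of $j^\star$ have Kullback–Leibler divergence $a^2\|z\|^2$, whose mean is $ma^2$. Fano's inequality bounds the probability of identifying $j^\star$ by

$$
\frac{ma^2+\log2}{\log(b/2)} .
$$

This forces $m\ge c\,\alpha\sqrt b\log b$. $\square$
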